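# Delay-Tolerant Online Convex Optimization with Signed Gradient Correlations: The Price of Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a projected adaptive-gradient algorithm for online convex optimization with arbitrary delays, whose regret depends on the *signed* correlations between gradients that are pending at the same time. Such a guarantee was known for unconstrained, coordinate-wise gradient descent. The bound of Joulani, György, and Szepesvári (2016) allows projection, but replaces each correlation by a product of norms. On every compact convex subset of $\mathbb R^d$, our algorithm attains, up to a constant factor, the smaller of their Euclidean bound and a signed bound. The signed bound can be logarithmic in the horizon $n$ on sequences where their algorithm has regret of order $\sqrt n$. It contains an additive term of order $\sigma d\log n\cdot\min\{d,\log n\}$, where $\sigma$ is the largest number of pending gradients. We prove that an additive term of order $\sigma d\log n$ is unavoidable, and that the leading term, in the best Euclidean norm, is optimal up to a constant on every domain.

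## 1 Introduction

An asynchronous learning system has to keep predicting while some of its gradients are still being computed. The harm this does depends on the data. If the missing gradients point the same way, the learner reacts late to a real trend. If they are uncorrelated, or cancel, the delay may cost very little. A delay-adaptive algorithm should tell these situations apart.

For unconstrained gradient descent this is possible, because the extra regret caused by delays is a weighted sum of inner products of concurrent gradients. McMahan and Streeter (2014) tuned the learning rate to this signed sum and asked for an extension to projected methods. Joulani, György, and Szepesvári (2016) handled projection through a general reduction, but their bound depends only on the norms of the gradients.

In this paper we recover the signs on arbitrary compact convex domains. The obstacle is that every projection moves the iterate in a way that the correlations do not account for. We therefore design a Mirror-Descent algorithm whose projections have polylogarithmic *total* length. It builds a full-matrix preconditioner from the normal vectors of its own projections, and the same normal vectors pay for the added regularization.

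Section 2 defines the setting, and Section 3 compares our results with earlier ones. Section 4 presents the algorithm, Section 5 proves its stability, and Section 6 tunes it to obtain the main theorem. Section 7 gives lower bounds, and Section 8 lists what remains open.

### 1.1 Notation and definitions

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Sums are abbreviated as $c_{i:j}=c_i+\dots+c_j$, and empty sums and maxima are zero.

We use three standard facts.

- If $0\prec A\preceq B$, then $A^{1/2}\preceq B^{1/2}$ and $B^{-1}\preceq A^{-1}$.
- If $f$ is smooth and concave on $[0,\infty)$ and $A,B\succeq0$, then $\langle f'(B),B-A\rangle\le\operatorname{tr}f(B)-\operatorname{tr}f(A)$ (Klein's inequality).
- A sum $Z$ of $N$ independent uniform signs satisfies $\mathbb E|Z|\ge\sqrt{N/2}$ (Szarek 1976).

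## 2 Problem setting

In each of $n$ rounds, the forecaster plays a point of $\mathcal X$ and suffers a convex loss. A sub-gradient at that point, of norm at most a known constant $G>0$, arrives after an arbitrary delay, labelled with its round. The regret $R_n(u)$ is the forecaster's total loss minus that of $u\in\mathcal X$. We may assume that all feedback arrives by the end of round $n$.

We use the SOLID reduction of Joulani et al. (2016). It passes gradients to a non-delayed base algorithm as they arrive, and always plays that algorithm's latest iterate. Number the gradients $g_1,\dots,g_n$ *in order of arrival*, and let $x_s$ be the iterate after $s-1$ updates. Then $g_s$ was evaluated at $x_{s-\tau_s}$, where $\tau_s$ counts the updates made while it was pending. By convexity,

$$R_n(u)\le\sum_{s=1}^n\langle g_s,x_{s-\tau_s}-u\rangle.\tag{1}$$

Let $\tau_*=\max_s\tau_s$. The other gradients pending at update $s$ are indexed by $O_s=\{t>s:t-\tau_t\le s\}$. Define

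$$\sigma_s=1+\max_{j\le s}|O_j|,\qquad \kappa_s=\max\Big\{\sigma_s,\ \max_{j\le s,\ t\in O_j}(j+1-t+\tau_t)\Big\}.$$

These record the number and the age of pending gradients. Both are known at update $s$, and $\sigma_s\le\kappa_s\le\tau_*+1\le n$.

**Definition 1 (Signed lag).** With $\bar g_t=g_{t-\tau_t:t-1}$, let

$$\Sigma_s=\sum_{t\le s}\big(g_tg_t^\top+g_t\bar g_t^\top+\bar g_tg_t^\top\big),\qquad V_s=\min\{\operatorname{tr}B:\ B\succeq\Sigma_j\text{ for }0\le j\le s\}.$$

The matrices $\Sigma_s$ can be indefinite. In one dimension, $V_s=\max_{0\le j\le s}\Sigma_j$. Writing $c_t=\|g_t\|$, the unsigned counterpart is

$$\Lambda_s=\sum_{t\le s}\big(c_t^2+2c_t\,c_{t-\tau_t:t-1}\big).$$

**Lemma 1.** *We have $V_s\le\Lambda_s$ and $V_s\le\sum_{t\le s}\min\{\|g_t+\bar g_t\|^2,\ 2\|g_t\|\|g_t+\bar g_t\|\}$.*

## 3 Contributions and related work

For Euclidean regularizers and known $\tau_*$ and $G$, Theorem 5 of Joulani et al. (2016) gives

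$$R_n(u)\le\sqrt2\,D\sqrt{\Lambda_n}+O(DG\tau_*).\tag{2}$$

Our first contribution (Theorem 1) is an algorithm that knows neither $n$ nor $\tau_*$ and guarantees

$$R_n(u)\le\tfrac32D\min\Big\{\sqrt{\Lambda_n},\ 2\sqrt{V_n}+K_n\sigma_nG\Big\}+3DG(\tau_*+1).\tag{3}$$

One variant has $K_n=O(d^2\log n)$, and another has $K_n=O(d\log^2n)$. The factor $3/2$ can be brought arbitrarily close to $\sqrt2$, at the cost of a larger constant in $K_n$.

Our second contribution (Theorem 2) shows that the signed bound is nearly optimal. Its leading term is tight, $K_n$ must be $\Omega(d\log n)$ for long horizons, and $V_n$ cannot be replaced by the scalar $\max_s\operatorname{tr}\Sigma_s$.

**The question of McMahan and Streeter (2014).** Their bound concerns one unconstrained coordinate, with in-order feedback and iterates assumed to stay within distance $D$ of the comparator. In our notation it is $O(D\sqrt{V_n}+DG\tau_*)$. Joulani et al. sketch a similar signed refinement for one dimension after their Theorem 5. Theorem 2 shows that no algorithm attains a bound of this form when it must predict in an interval. With (3), it determines the price of projection in every fixed dimension: for long horizons, an additive term of order $DG\sigma_n\log n$.

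**Other delay-adaptive bounds.** Quanrud and Khashabi (2015) bound the regret using the total delay. Ryabchenko, Attias, and Roy (2026) obtain such bounds by a reduction that can also skip very late feedback. Hsieh et al. (2022) adapt to products of norms without a prior bound on the delays.

The closest work with projection is that of Flaspohler et al. (2021). For constant delay and no hints, their data-dependent quantity is, up to constants, the last sum in Lemma 1. Thus (3) recovers their rate, up to its additive terms. Esposito et al. (2026) give optimistic bounds for arbitrary delays. All these bounds accumulate non-negative terms, and the example in Section 6 makes them of order $\sqrt n$ while (3) is logarithmic. We do not subsume the gains from skipping or from hints, and our comparison with (2) is for Euclidean norms in finite dimension.

**Borrowed techniques.** The drift decomposition is due to Joulani et al. (2016), and the comparison of forward and backward sums to McMahan and Streeter (2014). The matrix square root comes from AdaGrad (Duchi, Hazan, and Singer 2011), and the determinant argument from Hazan, Agarwal, and Kale (2007). Ene, Nguyen, and Vladu (2021) drive a preconditioner by the movement of the iterates, and our normalization resembles $\ell_1$ Lewis weights (Cohen and Peng 2015). The potential in rule (E) below is modelled on the area-convex regularizer of Sherman (2017).

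## 4 A base algorithm that adapts to its projections

Fix $\gamma\in(0,1/250]$. The algorithm uses a non-decreasing sequence $\lambda_s\ge2G/D$, chosen in Section 6. It also uses a non-increasing sequence $\gamma_s\in(0,\gamma]$ and centers $z_s\in\mathcal X$, chosen in Section 5.

**Algorithm 1 (Normal-MD).** Start with any $x_1\in\mathcal X$, $W_0=0$ and $h_0=0$. On receiving $g_s$:

1. Set $A_s=\frac12\big(W_{s-1}+(W_{s-1}^2+4\lambda_s^2I)^{1/2}\big)$ and $H_s=A_s^{-1}$, so that $A_s-\lambda_s^2H_s=W_{s-1}$.
2. Set $y_s=x_s-H_s(g_s+h_{s-1})$ and $x_{s+1}=\operatorname{argmin}_{x\in\mathcal X}\|x-y_s\|_{A_s}$.
3. Set $p_s=y_s-x_{s+1}$, $\nu_s=A_sp_s$ and $e_s=p_s/\|p_s\|$, with $e_s=0$ if $p_s=0$.
4. Set
$$\bar A_s=\Big(A_s^2+\frac{\gamma_s\|p_s\|}{D}A_se_se_s^\top A_s\Big)^{1/2},\qquad X_s=\bar A_s-A_s,\qquad W_s=\bar A_s-\lambda_s^2\bar A_s^{-1}.$$
5. Choose $z_s\in\mathcal X$ and set $h_s=X_s(x_{s+1}-z_s)$.

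Steps 4 and 5 amount to adding the regularizer $\frac12\|\cdot-z_s\|_{X_s}^2$. The vector $\nu_s$ is an outer normal of $\mathcal X$ at $x_{s+1}$, so

$$\ell_s(u):=\langle\nu_s,x_{s+1}-u\rangle\ge0\qquad\text{for all }u\in\mathcal X.$$

**Lemma 2.** *For all $s$ and all $v\in\mathbb R^d$:*

*(a) $\lambda_sI\preceq A_s$, $\ A_s^2\preceq\bar A_s^2\preceq A_{s+1}^2$, $\ A_{s+1}\preceq\bar A_s+(\lambda_{s+1}-\lambda_s)I$, and $0\preceq X_s\preceq W_s-W_{s-1}$.*

*(b) $\|W_sv\|\le D^{-1}\sum_{j\le s}\gamma_j|\langle\nu_j,v\rangle|$.*

*(c) $\|H_{s+1}h_s\|\le\gamma\|p_s\|$ and $\|h_s\|_{H_{s+1}}\le\gamma\|p_s\|_{A_s}$.*

Let $\Delta_s=x_s-x_{s+1}$ and $m_s=\sum_{t\in O_s}g_t$. Define the cost of update $s$ as

$$T_s=\tfrac12\|g_s\|_{H_s}^2+\langle g_s,H_sh_{s-1}\rangle+\langle m_s,\Delta_s\rangle.$$

**Proposition 1 (Regret decomposition).** *For every $u\in\mathcal X$,*

$$R_n(u)\le\tfrac12D^2\lambda_n+\sum_{s=1}^n\Big(\tfrac12\|u-z_s\|_{X_s}^2-\ell_s(u)\Big)+T_{1:n}.$$

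*Proof.* Since $x_{t-\tau_t}-x_t=\Delta_{t-\tau_t:t-1}$, the right side of (1) equals

$$\sum_s\langle g_s,x_s-u\rangle+\sum_s\langle m_s,\Delta_s\rangle.$$

Put $\tilde g_s=g_s+h_{s-1}$. Then $A_s\Delta_s=\tilde g_s+\nu_s$, and expanding squares gives

$$\langle\tilde g_s,x_s-u\rangle=\tfrac12\|u-x_s\|_{A_s}^2-\tfrac12\|u-x_{s+1}\|_{A_s}^2-\ell_s(u)+\langle\tilde g_s,\Delta_s\rangle-\tfrac12\|\Delta_s\|_{A_s}^2.$$

The last two terms total at most $\frac12\|\tilde g_s\|_{H_s}^2$. Summing, and using $A_1=\lambda_1I$ and Lemma 2(a), we get

$$\begin{aligned}\sum_s\langle g_s,x_s-u\rangle\le{}&\tfrac12D^2\lambda_n-\ell_{1:n}(u)+\sum_s\Big(\tfrac12\|g_s\|_{H_s}^2+\langle g_s,H_sh_{s-1}\rangle\Big)\\&+\sum_{s<n}\Big(\tfrac12\|u-x_{s+1}\|_{X_s}^2+\langle h_s,u-x_{s+1}\rangle+\tfrac12\|h_s\|_{H_{s+1}}^2\Big).\end{aligned}$$

Since $0\preceq X_s\preceq A_{s+1}$, we have $\|h_s\|_{H_{s+1}}^2\le\|x_{s+1}-z_s\|_{X_s}^2$. Each summand in the second line is therefore at most $\frac12\|u-z_s\|_{X_s}^2$. □

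## 5 Stability of Normal-MD

We first show that the projections are short in total. Define

$$r_0=0,\qquad r_s=c_s/\lambda_s+\gamma r_{s-1},\qquad\Psi_s=\log(\det\bar A_s/\det A_1).$$

**Proposition 2 (Total projection distance).** *For every $s$:*

*(a) $\max\{\|p_s\|,\|\Delta_s\|\}\le r_s\le D$.*

*(b) $\|\bar A_s\|\le4s^2\lambda_s$ and $\|\nu_s\|\le2sD\lambda_s$.*

*(c) $\sum_{j\le s}\|p_j\|\le2(1+\gamma)D\Psi_s/\gamma_s$, and $\Psi_s\le d\log(4s^2\lambda_s/\lambda_1)$.*

*Proof.* (a) As $x_s\in\mathcal X$, both $\|p_s\|_{A_s}$ and $\|\Delta_s\|_{A_s}$ are at most $\|g_s+h_{s-1}\|_{H_s}$. By induction and Lemma 2(c), this is at most

$$c_s/\sqrt{\lambda_s}+\gamma\sqrt{\lambda_{s-1}}\,r_{s-1}\le\sqrt{\lambda_s}\,r_s.$$

Now use $A_s\succeq\lambda_sI$. The bound $r_s\le D$ follows from $c_s/\lambda_s\le D/2$.

(b) Put $a=\|A_s\|$. The proof of (a) gives $\|\nu_s\|\le\sqrt a\,\|p_s\|_{A_s}\le D\sqrt{a\lambda_s}$. Since $\bar A_s^2-A_s^2=(\gamma_s/D)\nu_se_s^\top A_s$,

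$$\|\bar A_s\|^2\le a^2+a^{3/2}\lambda_s^{1/2}\le(\sqrt a+\sqrt{\lambda_s})^4.$$

Also $\sqrt a\le\|\bar A_{s-1}\|^{1/2}+\sqrt{\lambda_s}$, with $\bar A_0=0$. Induction gives $\|\bar A_s\|^{1/2}\le2s\sqrt{\lambda_s}$, and both claims follow.

(c) Step 4 gives $(\det\bar A_j/\det A_j)^2=1+\gamma_j\|p_j\|/D$. Take logarithms and sum, using $\bar A_j\preceq A_{j+1}$ and $\log(1+x)\ge x/(1+\gamma)$ on $[0,\gamma]$. The bound on $\Psi_s$ follows from (b). □

Next we choose the centers so that the terms $\ell_s(u)$ in Proposition 1 pay for the added regularizers. Either of two rules can be used.

**Rule (L).** Take $\gamma_s=\gamma/d$, and let $z_s$ minimize $\ell_{1:s}$ over $\mathcal X$.

**Rule (E).** Take $\gamma_s=\gamma/(1+\log s)$. Set $\delta_s=D\|\nu_s\|/(100s^3)$, $\bar\ell_s=\ell_s+\delta_s$, and

$$\rho_s(u)=\gamma_s\bar\ell_s(u)\Big(4\log\frac{\bar\ell_s(u)}{\delta_s}+\frac{\|u-x_1\|^2}{D^2}\Big),\qquad\Theta_s(u)=\sum_{j\le s}\Big(\rho_j(u)-\tfrac12\|u-z_j\|_{X_j}^2\Big),$$

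with $\rho_s=0$ if $\nu_s=0$. Let $z_s$ minimize $\Theta_{s-1}+\rho_s$ over $\mathcal X$. The next proof shows that this is a convex problem.

**Proposition 3 (Cost of the added regularizers).** *Under either rule, for every $u\in\mathcal X$,*

$$\tfrac12\sum_{s=1}^n\|u-z_s\|_{X_s}^2\le\ell_{1:n}(u)+\gamma D^2\lambda_n.$$

*Proof for (L).* Put $S=\ell_{1:n}(u)$ and $v_s=u-z_s$. By non-negativity of the $\ell_j$ and the choice of $z_s$,

$$\sum_{j\le s}|\langle\nu_j,v_s\rangle|\le\ell_{1:s}(u)+\ell_{1:s}(z_s)\le2S.$$

For any $\omega>2\gamma S/(dD^2)$, Lemma 2(b) gives $\|W_sv_s\|\le\omega D$. Hence $v_s^\top(I+W_s^2/\omega^2)v_s\le2D^2$. Equivalently, $v_sv_s^\top\preceq2D^2f'(W_s)$, where $f(w)=\omega\arctan(w/\omega)$. By Lemma 2(a) and Klein's inequality,

$$\tfrac12\sum_s\|v_s\|_{X_s}^2\le D^2\sum_s\langle f'(W_s),W_s-W_{s-1}\rangle\le D^2\operatorname{tr}f(W_n)\le\tfrac\pi2dD^2\omega.$$

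Letting $\omega$ decrease to its lower limit gives the bound $\pi\gamma S\le S$.

*Proof for (E).* If $\nu_j\ne0$, the second derivative of $\rho_j$ at $u\in\mathcal X$ in direction $v$ is

$$\gamma_j\Big(\frac{4\langle\nu_j,v\rangle^2}{\bar\ell_j(u)}+\frac{2\bar\ell_j(u)\|v\|^2}{D^2}-\frac{4\langle\nu_j,v\rangle\langle u-x_1,v\rangle}{D^2}\Big)\ge(2\sqrt8-4)\frac{\gamma_j|\langle\nu_j,v\rangle|\,\|v\|}{D}.$$

Here $2\sqrt8-4>1$. By Lemma 2, the sum of these derivatives over $j\le s$ is at least $\|v\|\|W_sv\|\ge v^\top X_{1:s}v$. Thus $\Theta_s$ is convex on $\mathcal X$.

The functions $\Theta_s$ and $\Theta_{s-1}+\rho_s$ have the same value and gradient at $z_s$, so $z_s$ also minimizes $\Theta_s$. Since $\rho_s\ge0$, induction gives $\Theta_n\ge0$ on $\mathcal X$.

Finally, $\bar\ell_s/\delta_s\le101s^3$ on $\mathcal X$, so $\rho_s\le20\gamma\bar\ell_s\le\ell_s+20\gamma\delta_s$. Proposition 2(b) gives $20\,\delta_{1:n}\le0.4D^2\lambda_n\sum_ss^{-2}\le D^2\lambda_n$. □

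## 6 Adaptive learning-rate tuning

We tune $\lambda_s$ to the smaller of two running estimates:

$$K_s=\frac{9d\log(2s+2\kappa_s)}{\gamma_s},\qquad Q_s=\big(2\sqrt{V_s}+K_s\sigma_sG\big)^2,$$

$$\lambda_s=\frac{\sqrt2}{D}\sqrt{\min\{\Lambda_s,Q_s\}+3\kappa_s^2G^2}.\tag{4}$$

This sequence is non-decreasing and can be computed at update $s$, since $V_s$ is the value of a semidefinite program in the observed gradients. By (4) and Lemma 1,

$$D\lambda_s\ge\sqrt{2V_s},\qquad D\lambda_s\ge2\kappa_sG.\tag{5}$$

The next two lemmas bound the update costs with and without signs.

**Lemma 3.** *For every $1\le b\le n$, we have $T_{1:b}\le D\sqrt{Q_b/2}$.*

**Lemma 4.** *If $0\le s_0<n$ and $\Lambda_s\le Q_s$ for all $s>s_0$, then*

$$T_{s_0+1:n}\le\frac D{\sqrt2}\big(\sqrt{\Lambda_n}-\sqrt{\Lambda_{s_0}}\big)+14\gamma D^2\lambda_n.$$

**Theorem 1.** *Run SOLID with Normal-MD, the tuning (4), and rule (L) or (E). For all convex losses as in Section 2, all delays, and all $u\in\mathcal X$,*

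$$R_n(u)\le(1+15\gamma)\sqrt2\,D\sqrt{\min\{\Lambda_n,Q_n\}+3(\tau_*+1)^2G^2}.$$

*For $\gamma=1/250$ this implies (3), with $K_n=O(d^2\log n)$ under (L) and $K_n=O(d\log^2n)$ under (E).*

*Proof.* Let $s_0$ be the last index with $Q_{s_0}\le\Lambda_{s_0}$, or zero if there is none. If $s_0=n$, Lemma 3 gives $T_{1:n}\le D^2\lambda_n/2$.

Otherwise, Lemma 3 gives $T_{1:s_0}\le D\sqrt{\Lambda_{s_0}/2}$. Adding Lemma 4 yields

$$T_{1:n}\le D\sqrt{\Lambda_n/2}+14\gamma D^2\lambda_n\le(\tfrac12+14\gamma)D^2\lambda_n.$$

In both cases, Propositions 1 and 3 give $R_n(u)\le(1+15\gamma)D^2\lambda_n$. For (3), note that $1.06\sqrt2<3/2$ and $\frac32\sqrt3<3$. □

**Example.** Let $\mathcal X=[0,1]$, with linear losses and every gradient delayed by one round. Fill the first half of the game with patterns $(\varepsilon,-\varepsilon,0,0)$ and the second half with patterns $\zeta\cdot(\varepsilon,-\varepsilon,\frac{1+\varepsilon}2,0)$. Here $\varepsilon$ is a fresh random sign in each pattern, and $\zeta$ is a single random sign.

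No complete pattern increases $\Sigma_s$, and $V_n=1$. So Theorem 1 gives regret $O(\log n)$ on every realization. The norm-based bounds of Section 3 are of order $\sqrt n$, even with hints, because half of the gradients are unpredictable signs.

The algorithms themselves are also separated. Consider projected gradient descent with the tuning behind (2). It plays the same point against $\varepsilon$ and $-\varepsilon$, so only the third entries contribute to its regret. With probability at least $1/2$, it starts the second half at distance at least $1/2$ from the best endpoint. Its steps are then $O(n^{-1/2})$, so it stays at distance at least $1/4$ for $\Omega(\sqrt n)$ patterns. Its expected regret is therefore $\Omega(\sqrt n)$.

## 7 Lower bounds

For $M\succ0$, let $D_M$ be the diameter of $\mathcal X$ in the norm $\|\cdot\|_M$. If $\Sigma_s\preceq B$ for all $s$, then running our algorithm in the coordinates $M^{1/2}x$ gives the leading term $3D_M\sqrt{\operatorname{tr}(M^{-1}B)}$. Define

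$$\Phi(B)=\inf_{M\succ0}D_M\sqrt{\operatorname{tr}(M^{-1}B)}.$$

**Theorem 2.** *Split $n=kN$ rounds into blocks of length $k$, and release each block's feedback at the end of the next block, so that $\sigma_n\le\tau_*+1\le2k$. In each case below, every algorithm, possibly randomized, has the stated expected regret on some fixed sequence of linear losses with $\|g_s\|\le1$ that satisfies the stated constraint for all $s$.*

*(i) Fix any $\mathcal X$ and $B\succ0$. For all large enough $\theta$ and all $N\ge\theta^3$, the regret is at least $k\sqrt\theta\,\Phi(B)/25$, with $\Sigma_s\preceq k^2\theta B$.*

*(ii) On $\mathcal X=\{x\in\mathbb R^d:x\ge0,\ \sum_ix_i\le1\}$, the regret is at least $\frac{kd}{200}\log_2\frac{N^{1/4}}{27d}$, with $\Sigma_s\preceq k^2I$.*

*(iii) On the same set with $d=2$, the regret is at least $\frac k8\sqrt{\lfloor N/6\rfloor}$, with $\operatorname{tr}\Sigma_s\le k^2$.*

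By (i), under a given bound on the $\Sigma_s$, no algorithm improves our leading term in the best Euclidean norm by more than a constant factor. In particular, non-Euclidean regularizers do not help.

In (ii), $\sqrt{V_n}\le k\sqrt d$, while the regret is $\Omega(kd\log n)$ once $n\ge(27kd)^8$. So $K_n$ is optimal up to a factor $O(\min\{d,\log n\})$. Part (iii) explains why Definition 1 uses matrices.

## 8 Conclusion and future work

Signed delay-adaptive bounds survive projection onto any compact convex set, at an additive cost that is logarithmic in the horizon in each fixed dimension. This cost is necessary. We have not closed the gap of $\min\{d,\log n\}$ in the additive term, and its constants are not optimized. Computing $V_s$ requires a semidefinite program that grows with $s$. Our proofs also hold with any non-decreasing upper bound on $V_s$ in the definition of $Q_s$, so cheaper approximations would be useful.

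## A Technical lemmas

*Proof of Lemma 1.* For non-zero $v,w$,

$$vw^\top+wv^\top\preceq\frac{\|w\|}{\|v\|}vv^\top+\frac{\|v\|}{\|w\|}ww^\top.$$

The right side is positive semidefinite with trace $2\|v\|\|w\|$. Applying this to every cross term of $\Sigma_s$ gives a matrix of trace $\Lambda_s$ that dominates $\Sigma_0,\dots,\Sigma_s$.

For the second claim, put $w=g_t+\bar g_t$. Then

$$\Sigma_t-\Sigma_{t-1}=ww^\top-\bar g_t\bar g_t^\top=g_tw^\top+wg_t^\top-g_tg_t^\top.$$

This increment is dominated by a positive semidefinite matrix of trace $\min\{\|w\|^2,2\|g_t\|\|w\|\}$. Sum these matrices over $t$. □

*Proof of Lemma 2.* (a) Step 4 gives $A_s^2\preceq\bar A_s^2$, so $X_s\succeq0$ and

$$W_s-W_{s-1}=X_s+\lambda_s^2(A_s^{-1}-\bar A_s^{-1})\succeq X_s.$$

Hence all $W_s\succeq0$, and $A_s\succeq\lambda_sI$. The matrices $\bar A_s$ and $A_{s+1}$ are obtained by applying $w\mapsto w/2+\sqrt{w^2/4+\lambda^2}$ to $W_s$, with $\lambda=\lambda_s$ and $\lambda=\lambda_{s+1}$ respectively. They therefore commute. This function is non-decreasing and 1-Lipschitz in $\lambda$, which gives the remaining claims.

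(b) We have

$$\bar A_sW_s=\bar A_s^2-\lambda_s^2I=A_s\big(W_{s-1}+(\gamma_s/D)e_s\nu_s^\top\big).$$

Since $A_s^2\preceq\bar A_s^2$, we have $\|\bar A_s^{-1}A_s\|\le1$. Thus $\|W_sv\|\le\|W_{s-1}v\|+\gamma_s|\langle\nu_s,v\rangle|/D$, and we conclude by induction.

(c) Let $q\in\{1/2,1\}$ and $Y=\bar A_s^{-q}X_s$. From $\bar A_sX_s+X_sA_s=\bar A_s^2-A_s^2$ we get

$$\bar A_sY+YA_s=(\gamma_s/D)(\bar A_s^{-q}\nu_s)e_s^\top A_s.$$

Index the rows by an orthonormal eigenbasis of $\bar A_s$, with eigenvalues $\bar a_i$. Index the columns by one of $A_s$, with eigenvalues $a_j$. Then

$$Y_{ij}=\frac{\gamma_s}{D}\,\frac{a_j}{\bar a_i+a_j}\,(\bar A_s^{-q}\nu_s)_i\,(e_s)_j.$$

So the Frobenius norm of $Y$, and hence $\|Y\|$, is at most $\gamma\|\bar A_s^{-q}\nu_s\|/D$. By (a) and $\|x_{s+1}-z_s\|\le D$,

$$\|A_{s+1}^{-q}h_s\|\le\|\bar A_s^{-q}h_s\|\le\gamma\|\bar A_s^{-q}\nu_s\|\le\gamma\|A_s^{-q}\nu_s\|.$$

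The two values of $q$ give the two claims. □

## B Missing proofs

*Proof of Lemma 3.* Substituting $\Delta_s=H_s(g_s+h_{s-1})+p_s$ gives

$$T_s=\tfrac12\langle H_s,\,g_sg_s^\top+g_sm_s^\top+m_sg_s^\top\rangle+\langle g_s+m_s,H_sh_{s-1}\rangle+\langle m_s,p_s\rangle.$$

Counting pairs of indices shows that

$$\sum_{j\le s}(g_jg_j^\top+g_jm_j^\top+m_jg_j^\top)=\Sigma_s+E_s,\qquad E_s=\sum_{t\in O_s}\sum_{j=t-\tau_t}^s(g_tg_j^\top+g_jg_t^\top).$$

Let $J_s=H_s-H_{s+1}$ for $s<b$, and $J_b=H_b$. By Lemma 2(a), all $J_s\succeq0$. Summation by parts and Lemma 2(c) give

$$T_{1:b}\le\tfrac12\sum_{s\le b}\langle J_s,\Sigma_s\rangle+\tfrac12\sum_{s\le b}\langle J_s,E_s\rangle+(1+\gamma)\sigma_bG\sum_{s\le b}\|p_s\|.\tag{6}$$

*First term.* Indices with $V_s=0$ have $\Sigma_s\preceq0$ and can be dropped. Split the others into the intervals

$$[a,a']=\{s\le b:4^{-i-1}V_b<V_s\le4^{-i}V_b\},\qquad i\ge0.$$

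On a non-empty interval, let $B\succeq0$ attain $V_{a'}$. Since $J_{a:a'}\preceq H_a\preceq I/\lambda_a$, (5) gives

$$\sum_{s=a}^{a'}\langle J_s,\Sigma_s\rangle\le\langle J_{a:a'},B\rangle\le V_{a'}/\lambda_a\le\sqrt2\,2^{-i}D\sqrt{V_b}.$$

So the first term of (6) is at most $\sqrt2D\sqrt{V_b}$.

*Second term.* The matrix $E_s$ involves at most $\sigma_s\kappa_s$ pairs. By (5), $\frac12\langle J_s,E_s\rangle\le\sigma_bGD\lambda_s\|J_s\|$. We have $\lambda_b\|J_b\|\le1$, and for $s<b$,

$$\lambda_s\|J_s\|\le\operatorname{tr}(A_sJ_s)=\operatorname{tr}(I-A_sA_{s+1}^{-1})\le\log\frac{\det A_{s+1}}{\det A_s}.$$

So the second term is at most $\sigma_bGD(1+\Psi_b)$.

*Conclusion.* Since $\Lambda_b\le b^2G^2$, (4) gives $\lambda_b/\lambda_1\le b+\kappa_b$. By Proposition 2(c),

$$\max\{1,\Psi_b\}\le3d\log(2b+2\kappa_b)=\gamma_bK_b/3.$$

The same proposition bounds the third term of (6). The second and third terms together are at most

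$$\sigma_bGD\,\frac{K_b}3\big(2\gamma+2(1+\gamma)^2\big)\le\frac{\sigma_bGDK_b}{\sqrt2}.$$

Adding the first term gives $D\sqrt{Q_b/2}$. □

*Proof of Lemma 4.* Give gradient $t$ the window $I_t=[t-\tau_t,t]$, and define

$$\mu_s=\sum_{t:\,s\in I_t}c_t,\qquad\beta_s=\sum_{t:\,t-\tau_t=s}c_t,\qquad F_s=\sum_{j\le s}c_j(2\mu_j-c_j).$$

Let $U_b$ be the sum of $c_tc_{t'}$ over ordered pairs $(t,t')$, including $t=t'$, whose windows meet within $[1,b]$. Counting pairs gives $\Lambda_b\le F_b\le U_b$ and $F_n=\Lambda_n$. It also shows that each of $\sum_{j\le b}c_j\mu_j$, $\sum_{j\le b}c_j^2$ and $\sum_{j\le b}\beta_j^2$ is at most $U_b$.

The pairs in $U_b$ with both indices at most $b$ contribute $\Lambda_b$. There are at most $2\sigma_b\kappa_b+\sigma_b^2$ others. Hence, for $b>s_0$,

$$U_b\le\Lambda_b+3\kappa_b^2G^2=D^2\lambda_b^2/2.\tag{7}$$

Lemma 2(c) and Proposition 2(a) give

$$T_s\le\frac{F_s-F_{s-1}}{2\lambda_s}+\gamma\mu_sr_{s-1}.$$

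For $s>s_0$, (7) bounds the first term by $\frac D{\sqrt2}(\sqrt{F_s}-\sqrt{F_{s-1}})$. These bounds sum to at most $\frac D{\sqrt2}(\sqrt{\Lambda_n}-\sqrt{\Lambda_{s_0}})$.

It remains to show that $\sum_{s>s_0}\mu_sr_{s-1}\le14D^2\lambda_n$. Fix $i\ge0$, put $\lambda=2^{-i}\lambda_n$, and let $[a,b]=\{s>s_0:\lambda/2<\lambda_s\le\lambda\}$. For $s$ in this interval,

$$r_{s-1}\le2^{a-s}D+\frac4\lambda\sum_{j=a}^{s-1}2^{j-s}c_j.$$

For $j<s$, a window containing $s$ either contains $j$ or starts in $(j,s]$. Thus $\mu_s\le\mu_j+\beta_{j+1:s}$, and

$$\sum_{j<s\le b}2^{j-s}c_j\mu_s\le\sum_{j\le b}c_j\mu_j+2\sum_{j<l\le b}2^{j-l}c_j\beta_l\le3U_b.$$

The last step applies Cauchy–Schwarz for each value of $l-j$. Using $\mu_s\le\sigma_bG$, (5) and (7), we get

$$\sum_{s=a}^b\mu_sr_{s-1}\le2D\sigma_bG+12U_b/\lambda\le7D^2\lambda.$$

Summing over $i$ completes the proof. □

*Proof of Theorem 2.* **Reduction to $k=1$.** We use the repetition argument of Weinberger and Ordentlich (2002). Take a sequence for $k=1$, with matrices $\Sigma'_b$, and repeat each gradient $k$ times. Averaging an algorithm's predictions over each block gives an algorithm for $k=1$ whose regret is smaller by exactly a factor $k$. After $i$ entries of block $b$, the inequality $i^2\le ik$ gives

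$$\Sigma_{(b-1)k+i}\preceq k^2\big((1-i/k)\Sigma'_{b-1}+(i/k)\Sigma'_b\big).$$

So assume $k=1$. The prediction in round $t$ then depends only on $g_1,\dots,g_{t-2}$ and internal randomness.

**Three moves.** We build a random sequence, independent of the algorithm, by concatenating *moves*. A move along a vector $v$ is $v$ times one of the following patterns, with fresh uniform signs $\varepsilon,\varepsilon'$.

| Move | Pattern | Change in $g_{1:s}$ | Change in $\Sigma_s$ |
|---|---|---|---|
| walk | $(\varepsilon,0)$ | $\varepsilon v$ | $vv^\top$ |
| bet | $(\varepsilon,-\varepsilon,\varepsilon',-\varepsilon',0)$ | $0$ | $-2\varepsilon\varepsilon'vv^\top$ |
| push | $(\varepsilon,-\varepsilon,\frac{1+\varepsilon}2,0)$ | $\frac{1+\varepsilon}2v$ | $-\frac{1+\varepsilon}2vv^\top$ |

During a bet, $\Sigma_s$ exceeds its value at the start of the move by at most $3vv^\top$. During the other moves the excess is at most $vv^\top$. The sequence is truncated, or padded with zeros, to length $N$.

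Every entry except the third entry of a push has mean zero given the available feedback. We use pushes only in (ii) and (iii), along coordinate vectors, where that entry gives a non-negative loss. So the algorithm's expected loss is non-negative. It suffices to bound from below the expectation of the *gain* $\max_{u\in\mathcal X}\langle-g_{1:N},u\rangle$, and then to fix a realization.

Recall that a simple random walk started at $a$ hits $b>a$ before $0$ with probability $a/b$, and stops after $a(b-a)$ steps in expectation.

**(i)** Let $\mathcal C$ be the convex hull of $\{vv^\top:v\in\mathcal X-\mathcal X\}$, which is compact. Rescaling $M$ and applying the minimax theorem give

$$2\Phi(B)=\inf_{M\succ0}\max_{C\in\mathcal C}\big(\langle M,C\rangle+\operatorname{tr}(M^{-1}B)\big)=2\max_{C\in\mathcal C}\operatorname{tr}\big[(B^{1/2}CB^{1/2})^{1/2}\big].$$

Write a maximizer as a finite convex combination $C=\sum_iq_iv_iv_i^\top$ with all $q_i>0$. Let $Y=(B^{1/2}CB^{1/2})^{1/2}$ and $\xi_i=B^{1/2}Y^+B^{1/2}v_i$, where $Y^+$ is the pseudo-inverse. Then

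$$\sum_iq_i\xi_i\xi_i^\top\preceq B,\qquad\sum_iq_i\langle\xi_i,v_i\rangle=\Phi(B),\qquad\langle\xi_i,v_i\rangle\ge0.$$

Put $L=\max_i\|\xi_i\|$ and $\alpha=\lfloor\theta L^2/4\rfloor$. For each $i$ in turn, bet along $v=\xi_i/L$ until these bets have changed $\Sigma_s$ by $2\lfloor q_i\alpha\rfloor vv^\top$ or by $-4\alpha vv^\top$. Call the latter outcome a success. After the first success, make $4\alpha$ walks along $v$ and stop.

For large $\theta$, the contribution of index $i$ to $\Sigma_s$ never exceeds $(2q_i\alpha+1)vv^\top\preceq\theta q_i\xi_i\xi_i^\top$. Hence $\Sigma_s\preceq\theta B$.

For large $\theta$, index $i$, if reached, succeeds with probability in $[q_i/4,q_i/2]$. It is therefore the first success with probability at least $q_i/8$. Given this event, the symmetry of the final walks makes the expected gain at least $\frac12\sqrt{2\alpha}\,\langle\xi_i,v_i\rangle/L$. Without a success the gain is zero. Before truncation, the expected gain is thus at least $\sqrt{2\alpha}\,\Phi(B)/(16L)$.

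The expected length is $O(\theta^2)$, so truncation has probability $O(1/\theta)$. Since $\|g_{1:s}\|=O(\theta)$ always, truncation changes the expected gain by $O(1)$. The claim follows because $16\sqrt2<25$.

**(ii)** The claim is trivial if $N^{1/4}<27d$. Otherwise, let $J$ be the largest integer with $\bar\alpha:=2^{J-1}d\le N^{1/4}/27$. For $\alpha=d,2d,4d,\dots,\bar\alpha$, and for each coordinate $i$ in turn, run the following trial along coordinate $i$. It starts with $(\Sigma_s)_{ii}=0$.

1. Push until $(\Sigma_s)_{ii}=-2\alpha$.
2. Bet until $(\Sigma_s)_{ii}\in\{0,-200\alpha^2\}$.
3. In the second case, a success, make $200\alpha^2$ walks and stop all trials.

The matrix $\Sigma_s$ stays diagonal with entries at most $1$, so $\Sigma_s\preceq I$.

Before the final walks, coordinate $i$ of $g_{1:s}$ is at most $4\alpha$. The negative part of the sum of the walks has mean at least $5\alpha$. So, given a success whose walks are completed, the expected gain is at least $\alpha$. The gain is never negative, since $0\in\mathcal X$.

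A trial succeeds with probability $1/(100\alpha)$, and these probabilities sum to at most $1/50$. Let $\alpha^*$ be the value of $\alpha$ at the success, or zero if there is none. Then $\mathbb E\alpha^*\ge\frac{49}{50}\cdot\frac{dJ}{100}$.

The total length $P$ of all pushes and bets satisfies

$$\mathbb EP\le d\sum_\alpha(16\alpha+500\alpha^3)\le600d\bar\alpha^3.$$

The final walks take at most $400\bar\alpha^2\le N/2$ rounds. By Markov's inequality, the expected gain is at least

$$\mathbb E\big[\alpha^*\mathbb I\{P\le N/2\}\big]\ge0.0098\,dJ-\frac{1200d\bar\alpha^4}{N}\ge\frac{dJ}{200}.$$

Finally, $J\ge\log_2(N^{1/4}/(27d))$.

**(iii)** Make $\lfloor N/6\rfloor$ pushes along the second coordinate. After each push with $\varepsilon=1$, make one walk along the first coordinate. Then $\operatorname{tr}\Sigma_s\le1$ throughout. With probability at least $1/2$, there are at least $\lfloor N/6\rfloor/2$ walks. The gain is at least the negative part of their sum, so its expectation is at least $\frac18\sqrt{\lfloor N/6\rfloor}$. □
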